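# A short proof of the reduction from Mealy machines with one timer to Mealy machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaandrager, Ebrahimi and Bloem learn a Mealy machine with a single timer (MM1T) by learning an ordinary Mealy machine that encodes it. Their main theorem says that any Mealy machine that is equivalent to this encoding, and has only reachable states, decodes to an MM1T with the original timed behavior. We give a short proof of this theorem that needs neither bisimulations nor an untimed semantics. It rests on one equation for the value of the timer. Solving that equation for the timer update also reproves their result that, given an upper bound on the timer values, membership queries for the encoding can be answered by timed experiments.

## 1. Introduction

In active automata learning, a learner reconstructs a state machine from the answers to its queries [2]. Efficient algorithms exist for Mealy machines, but these models say nothing about time. Vaandrager, Ebrahimi and Bloem [1] therefore introduced Mealy machines with a single timer (MM1Ts), and showed that a Mealy machine learner can be reused to learn them.

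Their reduction encodes an MM1T $\mathcal M$ as a Mealy machine $\mathsf{Mealy}(\mathcal M)$ whose outputs display the timer updates. The central result [1, Theorem 2] is that every Mealy machine equivalent to $\mathsf{Mealy}(\mathcal M)$, with all states reachable, decodes to a well-formed MM1T that has the timed words of $\mathcal M$. The proof uses an untimed semantics and two notions of bisimulation, each with a lemma relating it to trace equivalence. It checks well-formedness in nine steps, turns a bisimulation of one kind into one of the other, and finally invokes a separate theorem, proved by induction on timed runs, that untimed equivalence implies timed equivalence [1, Theorem 1]. A companion result [1, Theorem 3] implements membership queries by means of observation trees and refinement functions.

Related work has mostly addressed richer models. Jonsson and Vaandrager [3] relate a timed and an untimed semantics for machines with several timers, and Kogel et al. [4] learn machines with local timers. Bruyère et al. [5,6] study races between timers and learn machines with several timers from symbolic queries. For deterministic one-clock automata, Doveri et al. [7] show that a language is determined by its half-integral words and a reset function. We know of no simpler proof of the MM1T reduction than the one in [1].

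In this paper, we prove the central result directly, under the same hypotheses (Theorem 1). The idea is to name states by input words, as in the Myhill–Nerode construction and in [2]. If $f$ is the output function of a Mealy machine, then the three values

$$f(\sigma\,\mathsf{timeout}),\qquad f(\sigma\, i),\qquad f(\sigma\, i\,\mathsf{timeout})$$

tell us whether the timer runs before the $i$-transition that follows $\sigma$, what that transition does, and whether the timer runs afterwards. Neither the axioms nor the semantics of MM1Ts depend on anything else. Both conclusions therefore pass from $\mathsf{Mealy}(\mathcal M)$, where they are trivial, to the equivalent machine, and no axiom needs an argument of its own.

We also reprove the companion result without observation trees, again assuming a known bound on the timer values (Theorem 2). The use of a fractional delay to detect a reset comes from [1], and the use of positive delays to avoid races appears in [5,6]. Our experiments avoid a race that the proof in [1] overlooks. Theorem 1 of [1] and its converse, which is stated there without proof, follow as a corollary. We take our definitions from [1], but use none of its results.

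## 2. Machines with one timer

For a partial function $g$, the notations $g(x)\downarrow$ and $g(x)\uparrow$ mean that $g(x)$ is defined and undefined, respectively. A statement $g(x)\in Y$ is false when $g(x)\uparrow$.

**Definition 1.** An *MM1T* is a tuple $\mathcal M=(I,O,Q,q_0,\delta,\lambda,\tau)$. Here $I$ is a finite input set with $\mathsf{timeout}\in I$, $O$ is an output set, $Q$ is a finite state set partitioned into $Q_{\mathit{off}}$ and $Q_{\mathit{on}}$, and $q_0\in Q_{\mathit{off}}$. The partial functions $\delta$, $\lambda$ and $\tau$ map $Q\times I$ to $Q$, $O$ and $\mathbb N^{>0}$, respectively. For all $q$ and $i$ they satisfy

$$\delta(q,i)\uparrow\ \Leftrightarrow\ q\in Q_{\mathit{off}}\wedge i=\mathsf{timeout}\tag{1}$$

$$\lambda(q,i)\downarrow\ \Leftrightarrow\ \delta(q,i)\downarrow\tag{2}$$

$$\tau(q,i)\downarrow\ \Rightarrow\ \delta(q,i)\in Q_{\mathit{on}}\tag{3}$$

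$$q\in Q_{\mathit{off}}\wedge\delta(q,i)\in Q_{\mathit{on}}\ \Rightarrow\ \tau(q,i)\downarrow\tag{4}$$

$$i=\mathsf{timeout}\wedge\delta(q,i)\in Q_{\mathit{on}}\ \Rightarrow\ \tau(q,i)\downarrow\tag{5}$$

There is a *transition* $q\xrightarrow{i/o,n}q'$ when $\delta(q,i)=q'$ and $\lambda(q,i)=o$. Its *update* $n$ is $\tau(q,i)$ if this is defined, and $\bot$ otherwise. We call the inputs other than $\mathsf{timeout}$ *proper*.

**Example 1.** An egg timer with one button $a$ has states $q_0\in Q_{\mathit{off}}$ and $q_1\in Q_{\mathit{on}}$, and transitions

$$q_0\xrightarrow{a/\mathit{start},1}q_1,\qquad q_1\xrightarrow{a/\mathit{stop},\bot}q_0,\qquad q_1\xrightarrow{\mathsf{timeout}/\mathit{ring},\bot}q_0.$$

It rings one time unit after it is started, unless the button is pressed again first.

*Timed semantics.* A *configuration* $(q,t)$ consists of a state and a timer value $t\in\mathbb R^{\ge0}\cup\{\infty\}$, with $t=\infty$ exactly when $q\in Q_{\mathit{off}}$. For every real $d$ with $0\le d\le t$ there is a delay step $(q,t)\xrightarrow{d}(q,t-d)$, where $\infty-d=\infty$. Provided that $i$ is proper or $t=0$, a transition $q\xrightarrow{i/o,n}q'$ gives a step labeled $i/o$ from $(q,t)$ to

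- (a) $(q',n)$, if $n\ne\bot$ and $q'\in Q_{\mathit{on}}$;
- (b) $(q',\infty)$, if $n=\bot$ and $q'\in Q_{\mathit{off}}$;
- (c) $(q',t)$, if $n=\bot$, both $q$ and $q'$ are in $Q_{\mathit{on}}$, and $i$ is proper.

These are rules (9)–(12) of [1]. An *event* $(d,i,o)$ is a delay step $d$ followed by a step $i/o$. A *timed word of* $\mathcal M$ is a finite sequence of events that can be executed from $(q_0,\infty)$, and this execution is its *run*. Two MM1Ts with the same inputs are *timed equivalent*, written $\approx_{\mathit{timed}}$, if their timed words coincide.

The rules can be merged into one equation.

**Lemma 1.** *In an MM1T, event $(d,i,o)$ leads from $(q,t)$ to $(q',t')$ iff there is a transition $q\xrightarrow{i/o,n}q'$, we have $d\le t$ with equality if $i=\mathsf{timeout}$, and*

$$t'=\begin{cases}n&\text{if }n\neq\bot,\\ \infty&\text{if }n=\bot\text{ and }q'\in Q_{\mathit{off}},\\ t-d&\text{if }n=\bot\text{ and }q'\in Q_{\mathit{on}}.\end{cases}\tag{6}$$

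**Proof.** The three cases are rules (a)–(c), applied to $(q,t-d)$. The premise omitted from (a) follows from (3), and the two omitted from (c) follow from (4) and (5). □

## 3. Learning via Mealy machines

### 3.1. Timed queries

A *timed membership query* is a sequence $u=e_0\,a_1\,e_1\cdots a_r\,e_r$ of delays $e_j\in\mathbb R^{\ge0}$ and proper inputs $a_j$. It describes an experiment that schedules $a_j$ at time $e_0+\dots+e_{j-1}$ and ends at time $e_0+\dots+e_r$.

In a timed word, the *time* of an event is the sum of the delays up to and including its own. A timed word *fits* $u$ if its proper inputs are exactly $a_1,\dots,a_r$, in this order and at the scheduled times, and none of its events occurs after the end of $u$. (In [1], "$w$ fits $u$" is written $\mathit{tiw}(w)\propto u$.) An *outcome* of $u$ is a timed word of $\mathcal M$ that fits $u$ and is not a proper prefix of another such word.

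A query may have several outcomes, since an input may be scheduled at the instant when the timer expires. We allow the teacher to return any one of them.

### 3.2. Encoding and decoding

**Definition 2.** A *Mealy machine* $\mathcal K=(I,\hat O,Q,q_0,\delta_{\mathcal K},\lambda_{\mathcal K})$ has finite sets $I$ and $Q$, an initial state $q_0\in Q$, and total functions $\delta_{\mathcal K}:Q\times I\to Q$ and $\lambda_{\mathcal K}:Q\times I\to\hat O$. We write $[\sigma]$ for the state reached from $q_0$ by $\sigma\in I^*$, and put $\mathit{mq}_{\mathcal K}(\sigma i)=\lambda_{\mathcal K}([\sigma],i)$. Machines with the same inputs are *equivalent*, written $\approx$, if their functions $\mathit{mq}$ agree.

For a set $\Omega$, let $\Omega^\sharp=(\Omega\times(\mathbb N^{>0}\cup\{\bot\}))\cup\{\mathsf{nil}\}$.

**Definition 3.** The *encoding* $\mathsf{Mealy}(\mathcal M)$ of an MM1T $\mathcal M$ has the inputs, states and initial state of $\mathcal M$, and outputs $O^\sharp$. Each transition $q\xrightarrow{i/o,n}q'$ becomes an $i$-transition from $q$ to $q'$ with output $(o,n)$. Each state in $Q_{\mathit{off}}$ receives a $\mathsf{timeout}$ loop with output $\mathsf{nil}$.

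Let $\mathcal K$ be a Mealy machine with $\mathsf{timeout}\in I$ and $\hat O\subseteq\Omega^\sharp$. Its *decoding* $\mathsf{MM1T}(\mathcal K)$ is the tuple $(I,O,Q,q_0,\delta,\lambda,\tau)$ in which:

- $O$ consists of the first components of the pairs in $\hat O$.
- $Q_{\mathit{off}}=\{q\mid\lambda_{\mathcal K}(q,\mathsf{timeout})=\mathsf{nil}\}$ and $Q_{\mathit{on}}=Q\setminus Q_{\mathit{off}}$.
- $\delta$ agrees with $\delta_{\mathcal K}$, except that it is undefined on $Q_{\mathit{off}}\times\{\mathsf{timeout}\}$.
- $\lambda(q,i)$ and $\tau(q,i)$ are obtained by *unpacking* $\lambda_{\mathcal K}(q,i)$. A pair $(o,n)$ gives $o$ and $n$, with $\bot$ read as undefined, and $\mathsf{nil}$ leaves both undefined.

A decoding need not satisfy Definition 1. For an MM1T $\mathcal M$, however, (1)–(3) show that encoding adds loops exactly where $\delta$, $\lambda$ and $\tau$ are all undefined. Decoding recovers $Q_{\mathit{off}}$ from these loops, removes them, and unpacks the other labels. Hence

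$$\mathsf{MM1T}(\mathsf{Mealy}(\mathcal M))=\mathcal M.\tag{7}$$

We can now prove the main theorem.

**Theorem 1** ([1, Theorem 2]). *Let $\mathcal M$ be an MM1T with inputs $I$ and outputs in $\Omega$. Let $\mathcal N$ be a Mealy machine with inputs $I$, outputs in $\Omega^\sharp$, and only reachable states. If $\mathsf{Mealy}(\mathcal M)\approx\mathcal N$, then $\mathsf{MM1T}(\mathcal N)$ is an MM1T and is timed equivalent to $\mathcal M$.*

**Proof.** Let $\mathcal K$ be either $\mathsf{Mealy}(\mathcal M)$ or $\mathcal N$. The function $f=\mathit{mq}_{\mathcal K}$ is the same for both choices. By Definition 3, the following hold in $\mathsf{MM1T}(\mathcal K)$ for all $\sigma\in I^*$ and $i\in I$:

- (A) $[\sigma]\in Q_{\mathit{off}}$ iff $f(\sigma\,\mathsf{timeout})=\mathsf{nil}$.
- (B) $\delta([\sigma],i)$ is undefined if $i=\mathsf{timeout}$ and $f(\sigma i)=\mathsf{nil}$, and equals $[\sigma i]$ otherwise.
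- (C) $\lambda([\sigma],i)$ and $\tau([\sigma],i)$ are obtained by unpacking $f(\sigma i)$.

*Well-formedness.* Conditions (1)–(5) are Boolean combinations of the statements

$$i=\mathsf{timeout},\quad q\in Q_{\mathit{off}},\quad\delta(q,i)\downarrow,\quad\delta(q,i)\in Q_{\mathit{on}},\quad\lambda(q,i)\downarrow,\quad\tau(q,i)\downarrow.$$

For $q=[\sigma]$, facts (A)–(C) determine their truth values from $i$, $f(\sigma\,\mathsf{timeout})$, $f(\sigma i)$ and $f(\sigma i\,\mathsf{timeout})$. Likewise, $f(\mathsf{timeout})$ determines whether $q_0=[\epsilon]$ lies in $Q_{\mathit{off}}$. By (7), all these conditions hold for $\mathcal K=\mathsf{Mealy}(\mathcal M)$, so they hold for $\mathcal K=\mathcal N$. As every state of $\mathcal N$ has the form $[\sigma]$, the tuple $\mathsf{MM1T}(\mathcal N)$ is an MM1T.

*Timed words.* Lemma 1 now applies to both decodings. Consider $w=(d_1,i_1,o_1)\cdots(d_k,i_k,o_k)$ and put $\sigma_j=i_1\cdots i_j$. By (B), a run over $w$ must be in state $[\sigma_j]$ after $j$ events. So by Lemma 1 and (A)–(C), $w$ is a timed word of $\mathsf{MM1T}(\mathcal K)$ iff, for $j=1,\dots,k$, the value $f(\sigma_j)$ has the form $(o_j,n_j)$ and $d_j\le t_{j-1}$, with equality if $i_j=\mathsf{timeout}$. Here

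$$t_0=\infty,\qquad t_j=\begin{cases}n_j&\text{if }n_j\ne\bot,\\ \infty&\text{if }n_j=\bot\text{ and }f(\sigma_j\,\mathsf{timeout})=\mathsf{nil},\\ t_{j-1}-d_j&\text{otherwise.}\end{cases}\tag{8}$$

This criterion mentions only $w$ and $f$. Hence the two decodings have the same timed words, and by (7) one of them is $\mathcal M$. □

*Remark.* A remark in [1] additionally forbids timeout transitions with the output *void*. By (C), this property also passes from $\mathcal M$ to $\mathsf{MM1T}(\mathcal N)$.

### 3.3. Answering membership queries

By Theorem 1, it suffices to learn $\mathsf{Mealy}(\mathcal M)$ and decode the result. A Mealy machine learner poses *membership queries*, which ask for values of $\mathit{mq}_{\mathsf{Mealy}(\mathcal M)}$, and an *adaptor* has to answer them by timed queries to $\mathcal M$. As in [1], where equivalence queries are approximated by membership queries, this is the only task of the adaptor.

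Let $\Delta\in\mathbb N^{>0}$ be an upper bound on the values of $\tau$. The adaptor measures the timer by waiting for it to expire, and then solves (6) for $n$.

For a timed word $w$, let $\mathit{probe}(w)$ be the query that schedules the proper inputs of $w$ at their times in $w$, and ends $\Delta$ time units after the last event of $w$. This query does not depend on the outputs in $w$. Call a timed word of $\mathcal M$ *race-free* if each event $(d,i,o)$ with $i$ proper satisfies $0<d<s$, where $s$ is the timer value at the start of that event.

**Lemma 2.** *Let $w$ be a nonempty race-free timed word of $\mathcal M$ whose run ends with timer value $t$, and let $v$ be an outcome of $\mathit{probe}(w)$. If $t=\infty$, then $v=w$. Otherwise $v$ begins with $w$, followed by a timeout with delay $t$.*

**Proof.** Suppose that $v$ and $w$ have different events at some position. Take the first such position, and let $s$ be the timer value before it. The delay of a timeout is fixed by $s$, the next proper input and its delay $d$ are fixed by the query, and outputs are fixed by the state and the input. So one word continues with the timeout and the other with the proper input. The input is possible, so $d\le s$. The word with the timeout contains that input later, so $d\ge s$. Thus, in $w$, the input either comes first and has delay $s$, or comes after the timeout and has delay $0$. Both contradict race-freeness.

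Since $w$ fits the query and $v$ is maximal, it follows that $w$ is a prefix of $v$. Only timeouts can follow $w$ in $v$. If $t=\infty$, none is possible. Otherwise $t\le\Delta$ by (6), so the timeout with delay $t$ fits the query, and $v$ contains it by maximality. □

Such an outcome exists, because $w$ can only be extended by timeouts, and consecutive timeouts are at least one time unit apart.

**Theorem 2** (cf. [1, Lemma 3 and Theorem 3]). *An adaptor that knows an upper bound $\Delta$ on the timer values of an MM1T $\mathcal M$ can compute all outputs of $\mathsf{Mealy}(\mathcal M)$ along an input word with at most one timed membership query per input symbol, whichever outcomes the teacher returns.*

**Proof.** The adaptor reads the word from left to right. It maintains a race-free timed word $w$ of $\mathcal M$ and a value $t>0$ such that the run over $w$ ends in $(q,t)$, where $q$ is the state of $\mathsf{Mealy}(\mathcal M)$ after the symbols read so far. Initially $w=\epsilon$ and $t=\infty$. Let $i$ be the next symbol.

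If $i=\mathsf{timeout}$ and $t=\infty$, then the output is $\mathsf{nil}$ and nothing changes.

Otherwise $\mathcal M$ has a transition $q\xrightarrow{i/o,n}q'$, and the adaptor must find $(o,n)$. It takes $d=t$ if $i=\mathsf{timeout}$, and otherwise any $d$ with $0<d<t$ and $t-d\notin\mathbb N$. By Lemma 1, $w'=w\,(d,i,o)$ is a race-free timed word whose run ends in $(q',t')$, with $t'$ given by (6). We have $t'>0$, since by (5) the last case of (6) arises only for proper $i$. By Lemma 2, the query $\mathit{probe}(w')$ reveals $o$ and $t'$.

Neither $\infty$ nor $t-d$ is a positive integer. So (6) gives $n=t'$ if $t'\in\mathbb N^{>0}$, and $n=\bot$ otherwise. The adaptor outputs $(o,n)$ and continues with $w'$ and $t'$. □

*Query complexity.* The adaptor may always give a proper input the delay $1/(j(j+1))$, where $j$ is its position in $w'$. Any nonempty finite sum of distinct such delays lies strictly between $0$ and $1$, so a timer that was set to a positive integer stays positive and non-integral. With this choice, each query depends only on the path followed in $\mathcal M$. An adaptor that caches its answers therefore spends one timed query per distinct nonempty path, just as the adaptor of [1] spends one per new node of its tree. The query bounds of [1] thus carry over, although our delays are finer than the half-integers used there.

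*Remark.* The proof of [1, Lemma 3] gives delay $0$ to the proper inputs on the known part of the path, and asserts that the resulting query has a unique outcome. This can fail when a proper input follows a timeout. For Example 1 with $\Delta=1$, extending the path $a\ \mathsf{timeout}\ a$ by $a$ produces the query $0\,a\,1\,a\,\tfrac12\,a\,1$. It has the two outcomes

$$(0,a,\mathit{start})\,(1,\mathsf{timeout},\mathit{ring})\,(0,a,\mathit{start})\,(\tfrac12,a,\mathit{stop}),$$

$$(0,a,\mathit{start})\,(1,a,\mathit{stop})\,(\tfrac12,a,\mathit{start})\,(1,\mathsf{timeout},\mathit{ring}),$$

which disagree on the output of the last $a$. This is harmless if the teacher returns all outcomes, but matters if it returns only one. Theorem 2 covers both cases.

### 3.4. Timed and untimed equivalence

We did not need the untimed semantics of [1], but the facts about it now follow quickly. An *untimed word* of an MM1T is the sequence of labels $(i,o,n)$ along a path of transitions from $q_0$.

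**Corollary 1.** *For MM1Ts $\mathcal M_1$ and $\mathcal M_2$ with the same inputs, the following are equivalent:*

1. *$\mathsf{Mealy}(\mathcal M_1)\approx\mathsf{Mealy}(\mathcal M_2)$;*
2. *$\mathcal M_1\approx_{\mathit{timed}}\mathcal M_2$;*
3. *$\mathcal M_1$ and $\mathcal M_2$ have the same untimed words.*

**Proof.** Let $\mathcal M$ be either machine, and let $f=\mathit{mq}_{\mathsf{Mealy}(\mathcal M)}$.

The criterion containing (8), with $\mathcal K=\mathsf{Mealy}(\mathcal M)$, determines the timed words from $f$. Conversely, the timed words determine the outcomes of all queries. These determine $f$ by Theorem 2, applied with a bound $\Delta$ that is valid for both machines.

The untimed words are the sequences $(i_1,o_1,n_1)\cdots(i_k,o_k,n_k)$ with $f(i_1\cdots i_j)=(o_j,n_j)$ for all $j$. Conversely, we can compute $f$ by reading an input word while keeping an untimed word $x$, initially empty. On input $i$, if $x$ extends to an untimed word $x\,(i,o,n)$, then this extension is unique, and we adopt it and output $(o,n)$. Otherwise we keep $x$ and output $\mathsf{nil}$. □

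## 4. Conclusion & future work

The reduction of [1] is correct because decoding undoes encoding, and because the axioms and the timed words of a decoded machine with only reachable states can be expressed through the output function alone. Equation (6) serves both parts of the reduction. It computes timer values from updates in Theorem 1, and updates from timer values in Theorem 2.

With several timers, the encoding would also have to say which timer a transition starts, and an experiment does not reveal the names of timers. It would be interesting to know whether a description like (8), over the symbolic words of [6], can shorten the correctness proofs in that setting.
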